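# SMALLEST ENCLOSING BALLS: EXPONENTIAL LOWER BOUNDS FOR RANDOMIZED AND GREEDY PIVOTING

Claude

*Autonomous unpublished manuscript*

Fischer and Gärtner reduced the small cases of the smallest enclosing ball of balls problem to finding the sink of a unique sink orientation. They proposed Murty's method and random walks as potentially fast ways to do so. We determine the worst-case behavior of both, up to the constant in the exponent. There are $n$ points in $\mathbb R^n$ on which Murty's method with a *uniformly random* order, started at the empty set, takes $2^{\Omega(n)}$ steps with high probability. There are $n$ points on which the random walk takes $n^{\Omega(n)}$ expected steps, more than exhaustive search.

Both bounds survive arbitrary perturbations of sufficiently small inverse polynomial size. They also hold for linear complementarity problems with symmetric positive definite matrices. In particular, Random-Facet, which is subexponential on all acyclic cubes, is exponential on the cubes of strictly convex quadratic programming.

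We also treat the two algorithms that Fischer and Gärtner implemented. On suitable sets of $d+1$ points in $\mathbb R^d$, their LP-type algorithm, which keeps inclusion-minimal bases, performs $2^{\Omega(d)}$ basis computations in expectation. So does their farthest-first heuristic from a suitable first point. For these two bounds we make no claim about perturbations.

## 1. Introduction

This paper is about the number of steps that pivoting methods need to find the smallest ball enclosing $n$ balls in $\mathbb R^d$, when $n$ is close to $d$. Fischer and Gärtner [4] showed that this case leads to a *unique sink orientation* (USO), an orientation of a cube in which every face has exactly one sink [20, 21]. They hoped that pivoting in this cube would be fast on almost every input, and they named two candidates: Murty's least-index method [19] and random walks. They also implemented the algorithm of Matoušek, Sharir and Welzl [17], and a farthest-first heuristic [9] for which they had no running time guarantee. We prove that all four methods are at least exponential in the worst case, already for points.

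**Upper bounds.** Subexponential randomized algorithms are known for points [8] and for balls [3]. Linear programming has recently been solved in strongly polynomial time by OpenAI; see [15]. These results concern other algorithms than the four above.

On *acyclic* USOs, Random-Facet takes $e^{O(\sqrt n)}$ expected steps [10]; see [13] for an improved algorithm. On any USO, Random-Facet has the same expected number of steps as Murty's method with a random order. The cubes of smallest enclosing balls need not be acyclic, but they come from a convex objective function. One might therefore expect the subexponential bound to extend to them.

**Lower bounds.** Fathi [2] showed that Murty's method is exponential on symmetric positive definite matrices if the order is *fixed* by the adversary. Randomized rules are harder to defeat. For abstract acyclic USOs, Matoušek [16] proved $2^{\Omega(\sqrt n)}$ for Random-Facet, and Hansen and Zwick [12] proved $2^{\Omega(\sqrt{n\log n})}$ for the random walk. There is also a recent superpolynomial query lower bound in this abstract setting [22]. For actual linear programs, Friedmann, Hansen and Zwick [6, 7] obtained bounds $2^{n^{\Omega(1)}}$ for the random walk, Random-Facet and the random least-index rule.

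The closest result to ours is due to Morris [18]. He found nonsymmetric P-matrices on whose cubes the random walk takes at least $((n-1)/2)!$ expected steps. Murty's method is polynomial on his cubes [5]. For the related minimum-norm-point problem, De Loera, Haddock and Rademacher [1] proved that Wolfe's algorithm is exponential when it always inserts the improving point of smallest norm.

**Our contribution.** We construct point sets with the following properties.

1. For all but an $O(1/n)$ fraction of the orders, Murty's method takes $2^{\Omega(n)}$ steps from the empty set. Random-Facet takes $2^{\Omega(n)}$ steps in expectation (Theorem 4.3).
2. The random walk takes $n^{\Omega(n)}$ expected steps from the empty set. This remains true if an all-knowing controller decides in each step whether the random move is an insertion or a deletion (Theorem 5.3).
3. Both statements persist when every point is moved by up to $n^{-c}$, for a constant $c$ (Theorem 6.1). Neither method has polynomial smoothed complexity.
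4. The LP-type algorithm of [4] needs $2^{\Omega(d)}$ expected basis computations on $d+1$ points. The farthest-first heuristic needs $2^{\Omega(d)}$ as well, from a suitable first point (Theorem 7.3). No speed-up of the basis computation can therefore make either of them subexponential.

The first statement is the main one. We know of no earlier bound $2^{\Omega(n)}$ for Random-Facet, or for Murty's method with a random order, on any class of USOs.

These are lower bounds for particular methods. They do not show that the problem is hard, and the first three say nothing about the simplex method. The constant in the first bound is very small, and we have not tried to improve it.

Three ideas are borrowed. Trapping a walk in directed cycles around the sink is due to Morris [18]. Using many copies of a variable to control a random order appears in [7]. Turning a greedy rule into an index rule by scaling goes back to Klee and Minty [14].

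## 2. Basics

We write $\mathrm{MB}(U)$ for the smallest ball enclosing a point set $U$. A *basis* of $U$ is an inclusion-minimal subset with the same smallest ball. A point *violates* $U$ if it lies outside $\mathrm{MB}(U)$. Suppose that affinely independent points lie on the boundary of a ball, and that its center is a convex combination of them with positive coefficients. Then the points form a basis, and the ball is their smallest enclosing ball [4, Lemma 2.2].

Let $p_0,\dots,p_N\in\mathbb R^{N+1}$ be linearly independent, and let $o$ be the origin. We identify sets of points with sets of indices, and put $[N]=\{1,\dots,N\}$. For $J\subseteq\{0,\dots,N\}$, let $D_J$ be the smallest ball with $o$ and $J$ on its boundary. The *cube* of the points has the sets $J$ as vertices, with
$$J\to J\cup\{j\}\quad\Longleftrightarrow\quad p_j\notin D_J .$$
This is the orientation of [4, Theorem 6.9] for balls of radius zero (see also [11]), so it is a USO. All edges at $\emptyset$ are outgoing.

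Let $u_j=p_j/\|p_j\|^2$ be the inverted points. The center of $D_J$ is $w/2$, where $w=\sum_{j\in J}\lambda_ju_j$ is determined by $w^Tu_j=1$ for $j\in J$. For every $j$,
$$\|p_j-w/2\|^2-\|w/2\|^2=\|p_j\|^2\,(1-w^Tu_j). \tag{1}$$
Thus an edge $j\notin J$ is outgoing at $J$ exactly if $w^Tu_j<1$.

An edge $j\in J$ is outgoing if $\lambda_j<0$ and incoming if $\lambda_j>0$. To see this, let $w'$ belong to $J\setminus\{j\}$. Then $w-w'$ is orthogonal to $u_i$ for $i\in J\setminus\{j\}$, and so $\|w-w'\|^2=\lambda_j(1-w'^Tu_j)$. The left side is positive when $\lambda_j\ne0$.

We will describe our examples by linear equations. A *system* $(M,q)$ consists of an $N\times N$ matrix with invertible principal submatrices and a vector $q\in\mathbb R^N$. For $J\subseteq[N]$ there are unique vectors $x,r$ such that
$$r=q-Mx,\qquad x_j=0\ \ (j\notin J),\qquad r_j=0\ \ (j\in J). \tag{2}$$
We call $y_j=x_j+r_j$ the *signal* of $j$ at $J$. The index $j$ is *unhappy* if $j\in J$ and $y_j<0$, or if $j\notin J$ and $y_j>0$. For P-matrices and nonzero signals, the unhappy indices are the outgoing edges in the usual orientation of a linear complementarity problem [20].

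**Lemma 2.1.** *Let $M=F^TF$, where $F$ is invertible with columns $f_1,\dots,f_N$. Define $p_j=u_j/\|u_j\|^2$, where*
$$u_0=(\mathbf 0,1),\qquad u_j=\frac{(\delta f_j,\,1)}{1+\delta^3q_j}\quad(j\in[N]).$$
*For sufficiently small $\delta>0$, these points are linearly independent, $p_0$ is the farthest from $o$, and the following holds for every $J\subseteq[N]$.*

*(i) At $J\cup\{0\}$, edge $0$ is incoming. An edge $j$ with $y_j\neq0$ is outgoing if and only if $j$ is unhappy at $J$.*

*(ii) If $y_j>0$ for all $j\in J$, then $\{o,p_0\}\cup J$ is a basis with smallest ball $D_{J\cup\{0\}}$.*

*(iii) For $j\in[N]\setminus J$, the quantity (1) at $J\cup\{0\}$ equals $(1+o(1))\,\delta^3y_j$ as $\delta\to0$.*

**Proof.** Independence is clear. We have $\|p_0\|=1$, while
$$\|p_j\|=(1+\delta^3q_j)(1+\delta^2\|f_j\|^2)^{-1/2}$$
tends to $1$ from below. Take $x,r$ from (2) and put $w=(\delta^2Fx,1)$. Then $w^Tu_0=1$ and $w=\sum_j\lambda_ju_j$, where
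$$1-w^Tu_j=\frac{\delta^3r_j}{1+\delta^3q_j},\qquad \lambda_j=\delta(1+\delta^3q_j)x_j,\qquad \lambda_0=1-\delta\sum_{j\in J}x_j. \tag{3}$$
So $w$ is the vector belonging to $J\cup\{0\}$, and (i) and (iii) follow.

The center $w/2$ equals $\sum_j\frac12\lambda_j\|u_j\|^2p_j$. In case (ii), the coefficients for $j\in J\cup\{0\}$ are positive, and their sum tends to $1/2$. The remaining coefficient, that of $o$, is therefore positive too. □

It is easier to design cycles with skew-symmetric matrices. Call a system *skew* if all entries of $q$ are negative and, for some partition $[N]=I_1\cup I_2$,
$$M=\begin{pmatrix}P&-R^T\\ R&Q\end{pmatrix},\qquad P,Q\text{ symmetric positive definite.}$$
A standard principal pivot makes such a system symmetric.

**Lemma 2.2.** *For every skew system there are $N+1$ points whose cube has the sink $I_2\cup\{0\}$ and the following property. Name each vertex by the set of indices in which it differs from the sink. At the vertex named $J\subseteq[N]$, edge $0$ is incoming, and an edge $j$ with $y_j\ne0$ is outgoing if and only if $j$ is unhappy at $J$.*

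**Proof.** Split all vectors according to the partition. Put $x'=(x_1,-r_2)$ and $r'=(r_1,-x_2)$. Solving the second block of (2) for $x_2$ gives $r'=q'-F^TFx'$, with
$$F=\begin{pmatrix}P^{1/2}&0\\ Q^{-1/2}R&-Q^{-1/2}\end{pmatrix},\qquad q'=\begin{pmatrix}q_1+R^TQ^{-1}q_2\\ -Q^{-1}q_2\end{pmatrix}. \tag{4}$$
Hence $x',r'$ solve (2) for the system $(F^TF,q')$ at the symmetric difference $J\oplus I_2$. On $I_2$, both membership and the sign of the signal are reversed, so the same indices are unhappy. Now apply Lemma 2.1. At $J=\emptyset$ we have $y=q<0$, which identifies the sink. □

In Secs. 4 and 5 we refer to vertices by these names, except in the statements of the theorems.

## 3. Algorithms

### 3.1. *Pivoting in the cube*

Given an order of the indices, *Murty's method* always follows the first outgoing edge. Its steps are those of the following recursion, in which $I$ is the set of *free* indices. The other indices are *frozen*, either *in* or *out* of $J$.

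```
procedure murty(I,J)
{ Returns the sink of the face through J spanned by I }
begin
    if I = ∅ then return J
    j := the last index of I in the order
    J := murty(I\{j}, J)
    if edge j is outgoing at J then
        J := murty(I\{j}, J ⊕ {j})      { one step }
    return J
end murty
```

There are fewer than $2^n$ steps on an $n$-cube. *Random-Facet* instead chooses $j\in I$ uniformly at random in each call.

Both rules have the same expected number of steps if Murty's order is uniformly random. Indeed, the first recursive call returns the sink of a facet, however it gets there. The arguments of both calls therefore depend only on $I$, $J$ and $j$, and the two expectations satisfy the same recurrence.

Every step in the cube inserts or deletes a point. A rule is *blind* if it first decides, by any means, between insertion and deletion, and then follows a uniformly random outgoing edge of that kind. The ordinary random walk is blind. So is every randomized rule that depends only on the current vertex and its outgoing edges and is invariant under renaming the points.

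From each vertex of a USO, a directed path of length at most $n$ leads to the sink [20, 21]. The ordinary walk thus takes at most $n^{n+1}$ expected steps.

### 3.2. *Insertion algorithms*

The two implemented algorithms of [4] use the *basis computation* $\mathsf{basis}(V,h)$, which returns a basis of $V\cup\{h\}$. The *farthest-first heuristic* starts with one input point. As long as the current basis has a violator, it applies a basis computation with the point farthest from the current center. The LP-type algorithm is the following.

```
procedure msw(U,V)
{ V ⊆ U is a basis of itself; returns a basis of U }
begin
    if U = V then return V
    choose h ∈ U\V uniformly at random
    V := msw(U\{h}, V)
    if h violates V then V := msw(U, basis(V,h))
    return V
end msw
```

Each basis computation increases the radius, so there are at most $2^n$ of them on $n$ points.

## 4. Murty's method

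Our example has six groups of interchangeable indices, arranged in a cycle. Freezing one index at the wrong value changes the whole next group. This keeps the recursion from getting close to the sink. In addition, two of the groups have opposite effects, so that mistakes in them can cancel. This makes the recursion branch.

### 4.1. *The system*

Let $m$ be a multiple of $24$, and let $g=10m$. The groups $A_1,A_2,B_1,B_2,C,E$ have $m$ indices each. For a group $G$, put $\xi_G=\sum_{j\in G}x_j$, and define
$$\begin{aligned}
a_1&=-1-2\xi_E+2(\xi_{B_1}-\xi_{B_2}), &\quad b_1&=-1-2(\xi_{A_1}-\xi_{A_2})+g\xi_C,\\
a_2&=-1-2\xi_E-2(\xi_{B_1}-\xi_{B_2}), &\quad b_2&=-1+2(\xi_{A_1}-\xi_{A_2})+g\xi_C,\\
c&=-1-g(\xi_{B_1}+\xi_{B_2})+g\xi_E, &\quad e&=-1-g\xi_C+2(\xi_{A_1}+\xi_{A_2}).
\end{aligned} \tag{5}$$
The system is given by $r_j=a_1-x_j$ for $j\in A_1$, and likewise for the other groups. Its matrix is the identity plus a skew-symmetric matrix. It is a skew system with $I_1=A_1\cup A_2\cup C$ and $I_2=B_1\cup B_2\cup E$, so Lemma 2.2 yields $n=6m+1$ points.

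All members of a group have the same signal, namely the corresponding quantity in (5). Moreover, $\xi_G$ is $|J\cap G|$ times this signal.

Put $A=A_1\cup A_2$, and define the *successor* of each group by
$$A_1\mapsto B_1,\qquad A_2\mapsto B_2,\qquad B_1,B_2\mapsto C,\qquad C\mapsto E,\qquad E\mapsto A .$$
A face is *balanced* if, for some $k\ge0$, the indices frozen in are $k$ members of $A_1$ and $k$ members of $A_2$, and no others.

**Lemma 4.1.** *Consider a balanced face with fewer than $m/2$ frozen indices, and a free index $j\neq0$. The sink of the facet with $j$ frozen in consists of the indices frozen in and all free members of the successor of $j$'s group. Edge $j$ is outgoing there.*

**Proof.** We show that at the stated vertex the successor has positive signal and all other groups have negative signal. Since edge $0$ is incoming, this proves both claims. Let $f\ge1$ be the number of free members of the successor, and note that $g>1+8k$. By the symmetry between subscripts $1$ and $2$, there are four cases.

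*Case $j\in A_1$.* Put $z=\xi_{B_1}=fb_1$. Then $a_1=-1+2z$ and $a_2=-1-2z$, so
$$b_1=-1-2\big((k+1)a_1-ka_2\big)=1-4(2k+1)z .$$
Hence $z=f/(1+4(2k+1)f)$ lies in $(0,1/4)$. It follows that $b_1>0$ and $a_1,a_2<0$. Also $b_2=-2-b_1$, $c=-1-gz$ and $e=-1+2(\xi_{A_1}+\xi_{A_2})$ are negative.

*Case $j\in B_1$.* Here $\xi_{B_1}=b_1$ and $\xi_C=fc$, and $a_{1,2}=-1\pm2b_1$. The equations $b_1=-1-8kb_1+gfc$ and $c=-1-gb_1$ give
$$b_1=-\frac{1+fg}{1+8k+fg^2}<0,\qquad c=\frac{g-1-8k}{1+8k+fg^2}>0 .$$
As $|b_1|\le2/g$, we have $a_1,a_2<0$. Finally, $b_2=(1+16k)b_1$ and $e=-1-gfc-4k$ are negative.

*Case $j\in C$.* Put $z=\xi_E=fe$. Then $\xi_C=c=-1+gz$ and $a_1=a_2=-1-2z$. Thus $e=g-1-4k-(g^2+8k)z$, and
$$z=\frac{f(g-1-4k)}{1+f(g^2+8k)}\in(0,1/g).$$
So $e>0$, while $a_1$, $a_2$, $c$ and $b_1=b_2=-1+gc$ are negative.

*Case $j\in E$.* Let the vertex contain $s_i$ members of $A_i$, and put $s=s_1+s_2$. With $a=a_1=a_2$, we have $a=-1-2e$ and $e=-1+2sa$. Hence $a=1/(1+4s)>0$ and $e=-(1+a)/2<0$. Then $c=-1+ge<0$, and $b_{1,2}=-1\mp2(s_1-s_2)a<-1/2$. □

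### 4.2. *The recursion tree*

List the indices from last to first in Murty's order as $j_1,j_2,\dots$. A call at depth $t$ has frozen $j_1,\dots,j_t$ and processes $j_{t+1}$.

For $X\in\{A,B_1,B_2,C,E\}$, we say that a call is *regular of type $X$* if its face is balanced and the free indices in its start vertex are exactly the free members of $X$.

**Lemma 4.2.** *Consider a regular call at depth $t<m/2$.*

*(i) It has a regular child.*

*(ii) If $t+6\le m/2$ and $j_{t+1},\dots,j_{t+6}$ lie in $B_1,B_2,C,E,A_1,A_2$, in this order, then it has at least two regular descendants at depth $t+6$.*

**Proof.** (i) Let $X$ be the type and $j=j_{t+1}$. If $j\notin X$, the first recursive call freezes $j$ out and is regular of type $X$. If $j\in X$, the first call freezes $j$ in and returns the vertex of Lemma 4.1. The second call then takes place. It freezes $j$ out and is regular, and its type is the successor of $j$'s group.

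(ii) Follow the children from (i) through the first four indices. After $B_1$ and $B_2$, the type is $C$, $E$ or $A$. After $C$ it is $E$ or $A$, and after $E$ it is $A$.

From this call of type $A$ we continue in two ways. One is to apply (i) twice more, which begins with a second recursive call. The other is to take the first recursive call twice. This leaves the start vertex unchanged and freezes in one member of $A_1$ and one of $A_2$. The face is then balanced again, and the call is regular of type $A$. □

**Theorem 4.3.** *There is a constant $\gamma>0$ with the following property. For the above $n=6m+1$ points, start Murty's method with a uniformly random order at a vertex of Hamming distance $\Delta\ge1$ from the sink. With probability $1-O(1/\Delta)$, it takes at least $2^{\gamma n}-1$ steps.*

*For the empty set of points, $\Delta=3m+1$. From there, Random-Facet takes $2^{\Omega(n)}$ expected steps.*

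**Proof.** Let $W$ be the name of the start vertex, so $|W|=\Delta$. Let $j_t$ be the first member of $W$ in our list. The probability that $j_t=0$ or $t>m/4$ is at most
$$1/\Delta+(1-\Delta/n)^{m/4}\le 1/\Delta+\exp(-\Delta/28)=O(1/\Delta).$$
Assume that neither happens. The first recursive calls freeze $j_1,\dots,j_{t-1}$ out, which gives a balanced face. Lemma 4.1, applied to $j_t$, now provides a regular call at depth $t$. By Lemma 4.2(i), there is one at depth $m/4$.

Cut the positions $m/4+1,\dots,m/2$ into $m/24$ blocks of six. At each of these positions, every group has at least $m/2$ unused members. So, whatever came before, a block has the pattern of Lemma 4.2(ii) with probability at least $(m/2n)^6\ge14^{-6}$. By the Chernoff bound, at least $\gamma n$ blocks have it, for a suitable $\gamma>0$, except with probability $2^{-\Omega(n)}$.

Each such block at least doubles the number of regular calls, and no block decreases it. Hence there are at least $2^{\gamma n}$ calls at depth $m/2$. Every second recursive call is preceded by a step of its own, so the number of calls at one depth exceeds the number of steps by at most one.

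The claim on Random-Facet follows from Sec. 3.1. □

## 5. Random walks

We now surround the sink by vertices at which just one outgoing edge leads towards it. This edge is hidden among many others of the same kind.

Let $Z$ be the $m\times m$ matrix with entries $Z_{ab}=\min(a,b)$. It is positive definite, since $x^TZx=\sum_b(\sum_{a\ge b}x_a)^2$. We view vectors in $\mathbb R^m$ as functions on $\{0,\dots,m\}$ that vanish at $0$, and we put $\max\emptyset=0$.

**Lemma 5.1.** *Let $h$ be strictly concave, and consider the system $(Z,h)$ at $S\subseteq[m]$, with $s=\max S$. All indices $a<s$ have positive signal. All indices $a\ge s$ have positive signal if $h$ is strictly increasing, and negative signal if $h$ is strictly decreasing. Moreover, $\sum_a ax_a=h(s)$.*

**Proof.** We have $(Zx)_b-(Zx)_{b-1}=\sum_{a\ge b}x_a$. So $Zx$ is the piecewise linear function that interpolates $h$ on $S\cup\{0\}$ and is constant after $s$. For $a\in S$, the signal $x_a$ is the slope to the left of $a$ minus the slope to its right. For $a\notin S$, the signal is the height of $h(a)$ above the interpolant. This gives the signs. Finally, $\sum_aax_a=(Zx)_m=h(s)$. □

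Let $\eta=1/(20m^2)$, $\psi(a)=a$ and $\varphi(a)=a+\eta a^2$. Take four copies $G_0,\dots,G_3$ of $[m]$, with subscripts modulo $4$, and write $x^i,r^i$ for the parts of $x,r$ on $G_i$. The system is
$$r^i=h^i-Zx^i,\qquad h^i=-\varphi-2(\varphi^Tx^{i-1})\,\psi+2(\psi^Tx^{i+1})\,\varphi . \tag{6}$$
Block $(i,i-1)$ of its matrix is $2\psi\varphi^T$, and block $(i-1,i)$ is $-2\varphi\psi^T$. It is therefore a skew system with $I_2=G_1\cup G_3$, and Lemma 2.2 yields $n=4m+1$ points.

The *trap* consists of all vertices $S\cup S'$ with $\emptyset\ne S\subseteq G_i$ and $S'\subseteq G_{i+1}$ for some $i$.

**Lemma 5.2.** *At a vertex $S\cup S'$ of the trap, the outgoing edges are exactly those that remove $\max S$, add a smaller index of $G_i$, or add an index of $G_{i+1}$. All signals have absolute value at least $\eta/(8m)$.*

**Proof.** Put $t=\max S'$, $X=\psi^Tx^{i+1}$, $Y=-\varphi^Tx^i$ and $K=\varphi_S^TZ_{SS}^{-1}\varphi_S$. By the formula for $x^TZx$, the number $K$ is the sum of the squared increments of the interpolant of $\varphi$. The first $\max S$ increments lie in $[1,2]$ and the others vanish, so $1\le K\le4m$.

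Since $x^{i+2}=x^{i+3}=0$, we have
$$h^i=-(1-2X)\varphi,\qquad h^{i+1}=2Y\psi-\varphi .$$
The first equation gives $Y=(1-2X)K$. The function $h^{i+1}$ is strictly concave, so Lemma 5.1 gives $X=h^{i+1}(t)=t\theta$, where $\theta=2Y-1-\eta t$. Solving for $\theta$,
$$\theta=\frac{2K-1-\eta t}{1+4Kt}\ \ge\ \frac{K/2}{5Km}=2\eta m .$$
The increments of $h^{i+1}$ are $\theta+\eta t-\eta(2a-1)\ge\eta$. Hence all signals in $G_{i+1}$ are positive.

Next, $Y\ge1/2$, so $1-2X=Y/K\ge1/(8m)$. Thus $h^i$ is strictly concave and strictly decreasing. The signals in $G_i$ are positive below $\max S$ and negative from there on.

Finally, $\varphi^Tx^{i+1}\ge0$ and $\psi^Tx^i=h^i(\max S)<0$. By (6), the signals in $G_{i+2}$ and $G_{i+3}$ are at most $-1$. This determines all edges.

The heights and slope differences in the proof of Lemma 5.1 have absolute value at least $\eta$ for both $h^{i+1}$ and $-\varphi$. Together with $1-2X\ge1/(8m)$, this gives the last claim. □

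**Theorem 5.3.** *For the above $n=4m+1$ points, start any blind rule at a vertex other than the sink that contains $p_0$, for example at $\{p_0\}$. With probability at least $1-3/m$, it takes at least $(m-1)!$ steps. From the empty set of points, its expected number of steps is $n^{\Omega(n)}$.*

**Proof.** The point $p_0$ is never deleted. Before reaching the sink, the rule must therefore visit a vertex named $\{j\}$ with $j\neq0$. This vertex is in the trap. By Lemma 5.2, the trap can only be left for the sink.

Let $k=|S|+|S'|$. Each step changes $k$ by one, and only the removal of $\max S$ decreases it. Exactly one of $G_i,G_{i+1}$ lies in $I_2$. In terms of points, this removal and the additions to $G_{i+1}$ are thus all insertions or all deletions. For $1\le k\le m$ there are at least $m-k+1$ such additions, so $k$ decreases with probability at most $1/(m-k+2)$.

Put $H(k)=\sum_{l=1}^k(m-l+1)!$ for $0\le k\le m+1$. Then
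$$H(k)-H(k-1)=(m-k+1)\big(H(k+1)-H(k)\big),$$
so $H(k)$ is a submartingale while $1\le k\le m$. By optional stopping, the probability of getting from $k$ to $0$ before $m+1$ is at most $1-H(k)/H(m+1)$. Since $m!\le H(m+1)\le m!+2(m-1)!$, this probability is at most $2/m$ for $k=1$, and at most $1/m!$ for $k=m$.

So the rule reaches $k=m+1$ with probability at least $1-2/m$. To finish within $(m-1)!$ further steps, one of its first $(m-1)!$ descents from $m+1$ to $m$ must continue to $0$ without returning. This has probability at most $1/m$.

From the empty set of points, the first step inserts $p_0$ with probability $1/n$. □

## 6. Perturbations

The points of Secs. 4 and 5 are highly symmetric, and Sec. 4 uses exact cancellations. Nevertheless, the bounds do not depend on degeneracy.

**Theorem 6.1.** *The points of Theorems 4.3 and 5.3 can be chosen with norms in $[1/2,1]$ so that, for a constant $c$, both theorems remain valid when each point is moved arbitrarily by at most $n^{-c}$. In particular, $O(\log n)$ bits per coordinate suffice.*

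**Proof.** In both skew systems, $P,Q,R,q,P^{-1},Q^{-1}$ have norm $n^{O(1)}$. Here we use that $Z^{-1}$ is tridiagonal with entries of absolute value at most $2$. By (4), the same bound holds for $F$, $F^{-1}$ and $q'$. Passing to a principal submatrix does not decrease the smallest eigenvalue of a symmetric matrix, so the bound also holds for all solutions $x'$.

We can therefore choose $\delta=n^{-O(1)}$ in Lemma 2.1 so that $\lambda_0\ge1/2$ at all vertices containing $p_0$, $|\delta^3q'_j|\le1/2$, and $1/2\le\|p_j\|\le1$. The Gram matrix $\Gamma$ of the $u_j$ and its inverse then have norm $n^{O(1)}$.

At a set $J$ of points, $\lambda=\Gamma_{JJ}^{-1}\mathbf 1$. Consequently, for large $c$, moving the points by $n^{-c}$ keeps them linearly independent and changes each $\lambda_j$ and each $1-w^Tu_j$ by at most $n^{O(1)-c}$.

The signals in Lemma 4.1 are nonzero and solve a nonsingular $6\times6$ integer system with entries $O(m^2)$. By Cramer's rule they have absolute value at least $n^{-O(1)}$. The same is true of the signals in Lemma 5.2 and of those at the sinks. By (3), all edges used in the two proofs keep their direction if $c$ is large enough. The perturbed cube is still a USO, and the proofs use nothing else. □

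## 7. Insertion algorithms

The last example has no cycles. It exploits that a basis computation may drop several points at once, which then have to be brought back one at a time.

The indices are triples $(\ell,\alpha,\beta)$ with $1\le\ell\le L$ and $\alpha,\beta\in\{\pm1,\pm2\}$. We call this index *member* $\beta$ of *group* $\alpha$ on *level* $\ell$. Levels with larger $\ell$ are *deeper*. Put $\xi_{\ell,\beta}=\sum_\alpha x_{\ell,\alpha,\beta}$ and $\xi_{0,\beta}=0$, and define the system by
$$r_{\ell,\alpha,\beta}+x_{\ell,\alpha,\beta}=1+2(\xi_{\ell-1,\alpha}-\xi_{\ell-1,-\alpha}). \tag{7}$$
The right side is the common signal of the members of a group. It depends only on shallower levels. It is always an odd integer, hence nonzero. A group that lies entirely in $J$ or entirely outside $J$ contributes nothing to the differences in (7).

For a set $U$ of indices, define $b(U)$ level by level, by keeping the members of $U$ that have positive signal.

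**Lemma 7.1.** *There are $16L+2$ points in $\mathbb R^{16L+1}$, namely $o$, $p_0$ and one point per index, such that for every $U$ the unique basis of $\{o,p_0\}\cup U$ is $\{o,p_0\}\cup b(U)$. Its violators are the indices outside $b(U)$ with positive signal. Every farthest violator lies on the deepest level that has a violator.*

**Proof.** The matrix of (7) is $I+R$, where $R$ only links a level to the one before it. For small $\varepsilon>0$, replacing it by $M=I+R+\varepsilon R^T$ preserves the signs of all signals, as these are finitely many nonzero numbers.

Let $\Lambda$ and $\Sigma$ be diagonal, with entries $\varepsilon^\ell$ and $\sigma^\ell$ on level $\ell$. The matrix $\Lambda M$ is symmetric and congruent to $I+\sqrt\varepsilon(R+R^T)$, so it is positive definite for small $\varepsilon$. Passing from $(M,q)$ to $(\Sigma\Lambda M\Sigma,\Sigma\Lambda q)$ replaces $x$ by $\Sigma^{-1}x$ and $r$ by $\Sigma\Lambda r$. This keeps all signs. For large $\sigma$, at every $J$, the signals outside $J$ increase strictly in absolute value with the level.

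Now apply Lemma 2.1. By (ii), $\{o,p_0\}\cup b(U)$ is a basis. By (iii), the other points of $U$ lie in the interior of its ball, so it is the only basis of $\{o,p_0\}\cup U$. The claims on violators also follow from (iii). □

From now on, $o$ and $p_0$ are understood to belong to all sets. A basis $V$ is *$\ell$-ready* if

- it contains all levels deeper than $\ell$,
- its part on level $\ell$ is a union of groups, and
- exactly one group $X$ of level $\ell$ outside $V$ has positive signal, and this signal is $1$ in (7).

**Lemma 7.2.** *Let $V$ be $\ell$-ready with $\ell<L$. Let $h_1,\dots,h_4$ be the members of $X$ in any order, and put $V_i=b(V\cup\{h_1,\dots,h_i\})$. Then $V_{i-1}\cup\{h_i\}$ is an $(\ell+1)$-ready basis for two values of $i$, one of which is $4$.*

**Proof.** The signals on levels up to $\ell$ do not depend on $i$. At $V_i$, group $\alpha$ of level $\ell+1$ has signal $3$ if member $\alpha$ of $X$ is present and member $-\alpha$ is not. It has signal $-1$ in the opposite case, and signal $1$ otherwise. So $V_i$ is a union of groups on level $\ell+1$. All deeper indices have signal $1$ and belong to $V_i$.

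Twice, including for $i=4$, the point $h_i$ is a member $\alpha$ whose partner $-\alpha$ is already present. Adding it to $V_{i-1}$ changes the signal of the absent group $\alpha$ on level $\ell+1$ from $-1$ to $1$. It changes that of group $-\alpha$ from $3$ to $1$. No other signal changes. □

**Theorem 7.3.** *Let $L\ge2$, and consider the $d+1$ points of Lemma 7.1, where $d=16L+1$.*

*(i) Started with the empty basis, msw performs at least $2^{L-2}/(L+1)$ basis computations in expectation. From a suitable basis it performs at least $2^{L-1}$, however the points $h$ are chosen.*

*(ii) Started with the point $o$, the farthest-first heuristic performs at least $2^{L-2}$ basis computations.*

**Proof.** Omitting one group of level $1$ from the whole set gives a $1$-ready basis. By Lemma 7.2 with $i=4$, we obtain the following fact.

$(*)$ If $h$ is on level $1$, adding $h$ to the basis of all other points gives a $2$-ready basis.

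(i) Suppose that $V$ is $\ell$-ready and that its violators in $U\supseteq V$ are exactly the members of $X$. We show by downward induction on $\ell$ that $\mathsf{msw}(U,V)$ performs at least $2^{L-\ell}$ basis computations. This is clear for $\ell=L$.

For $\ell<L$, the chain of first recursive calls removes the points of $U\setminus V$ one by one. They are put back in reverse order. All of them lie on levels up to $\ell$, and those outside $X$ keep their negative signal. Let $h_1,\dots,h_4$ be the order in which $X$ is put back. When $h_i$ returns, the current basis is $V_{i-1}$, and $h_i$ violates it.

For the two values of $i$ in Lemma 7.2, the second recursive call starts with an $(\ell+1)$-ready basis. Its point set contains $V$ but none of $h_{i+1},\dots,h_4$, so the induction hypothesis applies. This proves the claim, and with it the bound $2^{L-1}$.

From the empty basis, the first point removed is on level $1$ with probability at least $1/(L+1)$. In that case, $(*)$ applies to the second recursive call.

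(ii) We show that from an $\ell$-ready basis, the heuristic makes at least $2^{L-\ell}$ insertions before no violator is left on level $\ell$ or deeper. Again the case $\ell=L$ is clear.

During this period, only points of level $\ell$ or deeper are inserted. So no point on a level up to $\ell$ is dropped, and the members of $X$ are inserted once each, in some order $h_1,\dots,h_4$. The point $h_i$ is inserted only when there is no deeper violator, that is, at the basis $V_{i-1}$. Lemma 7.2 thus gives two disjoint periods to which the induction hypothesis applies.

Starting with $o$, the heuristic first inserts $p_0$. Every point of level $1$ always has positive signal, so it is inserted exactly once. The last of them is inserted at the basis of all other points, and $(*)$ completes the proof. □

Part (i) does not contradict the subexponential bounds for LP-type problems. The analysis in [17] assumes that all bases have the same size, and the algorithm of [8] takes special measures to keep enough points to choose from. Theorem 7.3 shows that some such precaution is necessary even for smallest enclosing balls of points.

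We do not know whether every deterministic rule that sees only the current vertex and its outgoing edges must cycle or take superpolynomially many steps on some set of points. We also leave open whether Theorem 4.3 has an analogue for the least-index criss-cross method on linear programs.
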